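# The Value of a Conferencing Bit in the Gaussian Multiple Access Diamond Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor feeds $K$ base stations, which confer over point-to-point links of total capacity $B$ and then transmit to one user over a Gaussian multiple access channel. We ask how far conferencing raises the largest total fronthaul that can be used without loss. The increase is at most $B/2$ for every topology, power profile and number of rounds, and it equals $B/2-O(B^2)$ as $B\to0$. For the symmetric network we determine the capacity to second order near this threshold, for small $B$. We also give a scheme in which one base station sends Marton-coded descriptions to the others. When the powers allow it, the scheme attains the threshold on star networks with equal outgoing links and at most four base stations. On the symmetric three-relay network it is within $0.008$ bit of the threshold over an explicit range of $B$.

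## I. Introduction

In the downlink of a cloud radio access network, a central processor (CP) reaches the user through base stations (BSs) with limited fronthaul. When fronthaul is scarce, each fronthaul bit carries a new message bit. Past some threshold the radio channel also becomes a bottleneck, and fronthaul must be spent on correlating the transmissions. Links between the BSs postpone this loss.

Without such links, the network was studied in [2], [3] for two relays and in [4] for many. These works combine Marton coding with Ozarow's bounding technique [5]. Conferencing between two relays was added in [6], [7]. Dikshtein, Saeedi Bidokhti and Shamai [1] treated three conferencing relays. Their scheme has one cloud codeword known to all BSs, and their converse conditions on all conferencing messages.

A related model is the multiple access channel (MAC) with conferencing encoders. It is solved for two users [8], [9], and for three Gaussian users who confer over broadcast pipes [10]. For point-to-point links, bounds are known for a three-user ring [11] and for general networks [12].

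With two BSs, each conferencing message is known to everyone. With three, a BS can tell its neighbours different things. This raises a question: *how much additional fronthaul does one conferencing bit make fully usable, and to whom should that bit be sent?* For three relays and small links, the bounds of [1] leave the answer between $1/3$ and $2/3$ of a bit.

In this work we show that, for small links on the Gaussian channel, the answer is exactly half a bit, whatever the number of BSs, the topology and the powers (Corollary 1). It is attained by telling each bit to a single neighbour. The converse reveals only the messages that cross a random cut, and then reverses the sign of the inputs on one side. We also obtain the second-order capacity of the symmetric network near the threshold (Theorem 4). For links of finite capacity, under explicit conditions, we find the threshold exactly on stars (Theorem 3) and within $0.008$ bit for the Gaussian network of [1] (Corollary 2).

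## II. Problem Formulation

There are $K\ge2$ BSs. The link from the CP to BS $k$ has capacity $C_{kk}$, and the link from BS $j$ to BS $k$ has capacity $C_{kj}$. Rates are in nats unless bits are stated. A code of length $n$ for a uniform message has three phases.

1. *CP to BSs.* The CP sends BS $k$ an index $W_k$ with at most $e^{nC_{kk}}$ values.
2. *Conferencing.* The BSs exchange finitely many messages on a fixed schedule. Each is a function of the sender's index and of the messages it has received. The alphabet sizes used on link $j\to k$ have product at most $e^{nC_{kj}}$.
3. *BSs to user.* BS $k$ maps what it knows to an input of average power at most $P_k>0$. The user observes $Y=\sum_kX_k+Z$, with $Z\sim\mathcal N(0,1)$.

The capacity $\mathcal C$ is defined with vanishing average error probability. Write

$$C_\Sigma=\sum_kC_{kk},\quad B=\sum_{j\ne k}C_{kj},\quad P_\Sigma=\sum_kP_k,\quad s=1+P_\Sigma,\quad R_{\rm ind}=\tfrac12\log s .$$

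The *symmetric network* has $C_{kk}=C$, $C_{kj}=C_0$ and $P_k=P$, so that $B=K(K-1)C_0$.

Always $\mathcal C\le C_\Sigma$. For given powers and conferencing links, define the **saturation rate**

$$R^*=\sup\{C_\Sigma:\ \mathcal C=C_\Sigma\},$$

where the supremum is over fronthaul vectors. In the symmetric network, time sharing over permutations shows that equal fronthaul links suffice.

**Remark 1.** The model of [1] has one conferencing round. Our schemes use one round, and our converses allow any number.

**Remark 2.** A code for the MAC with conferencing encoders is a diamond code that wastes no fronthaul, and the codes of Theorem 2 are of this kind. Our bounds on $R^*$ therefore also hold for the sum capacity of that MAC.

## III. The Case of $K$ Relays

### A. Bounds on Capacity

**Theorem 1.** *For every network and every $\rho\in(0,1)$ with $2\rho\le(1+\rho)P_\Sigma$,*

$$\mathcal C\le\max\Big\{C_\Sigma+\tfrac12\log(1-\rho^2),\ \ \tfrac B2+\tfrac12\log\Big(1+\tfrac{1+\rho}{1-\rho}P_\Sigma\Big)\Big\}.$$

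The proof is in Appendix C.

For the lower bound, one BS, the *hub*, acts as a central processor for $m$ others, the *helpers*. Define $\rho\in[0,1)$, $g$, $a$ and $R_m(B)$ by

$$\frac{1+m\rho}{(1-\rho)^m}=e^{2B},\quad g=1+(m-1)\rho,\quad a=\frac{s\rho}{1+g},\quad R_m(B)=R_{\rm ind}+\tfrac12\log(1+m\rho).\tag{1}$$

**Theorem 2.**

*(a) Suppose the hub has a link of capacity $B/m$ to each of $m$ helpers. If each helper has power at least $a$ and the hub has power at least $ma/g$, then $R^*\ge R_m(B)$.*

*(b) In the symmetric network, take $m=K-1$ and suppose $\rho\le KP/(K-1+KP)$. Then $\mathcal C=KC$ whenever $KC\le R_{K-1}(B)$.*

The scheme is described in Appendix D. It uses the Marton code of [4] as a component. An encoder that coordinates two others through Marton coding also appears, in a two-round scheme, in [12, Sec. VI].

**Corollary 1.** *Every network satisfies $R^*\le R_{\rm ind}+B/2$. If $s\tanh B\le2\min_kP_k$, then*

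$$\frac B2-\frac{B^2}4\le R^*-R_{\rm ind}\le\frac B2 .$$

*Proof.* If $\mathcal C=C_\Sigma$, the first term in Theorem 1 is below $\mathcal C$, so the second is at least $\mathcal C$. Let $\rho\to0$.

For the lower bound, give link $j\to k$ a fraction $C_{kj}/B$ of the block, and apply Theorem 2(a) there with $m=1$. Then $\rho=\tanh B$, and $R_1(B)-R_{\rm ind}=B/2-\frac12\log\cosh B\ge B/2-B^2/4$. ∎

The hub scheme can also be exactly optimal at finite $B$.

**Theorem 3.** *Suppose every conferencing link is incident to BS 1, in either direction. Take $m=K-1$ in (1), and suppose $2(1+g)\ge K$, which always holds for $K\le4$. Then $R^*\le R_{K-1}(B)$. Equality holds under the conditions of Theorem 2(a).*

The proof is in Appendix E.

### B. The Symmetric Network Near the Threshold

Above the saturation rate, the capacity falls below $KC$. The next result gives the leading term of the loss.

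**Theorem 4.** *Fix $K\ge2$ and $P>0$. In the symmetric network, put*

$$D=KC-R_{\rm ind}-B/2,\qquad\varepsilon=|KC-R_{\rm ind}|+B .$$

*Then, as $\varepsilon\to0$,*

$$\mathcal C=KC-\frac{(1+KP)^2}{K(K-1)P^2}\,\max\{D,0\}^2+o(\varepsilon^2).$$

The proof is in Appendix F. To this order, conferencing moves the capacity curve by $B/2$ along the line $\mathcal C=KC$ and leaves its shape unchanged.

## IV. The Case of 3 Relays

### A. Lower and Upper Bounds

For $m=2$, solving (1) gives

$$R_2(B)=R_{\rm ind}+\log\big(\sqrt{3+e^{-2B}}-e^{-B}\big).$$

Neither a link between the helpers nor interaction can improve much on this rate.

**Theorem 5.** *Every network with three BSs satisfies $R^*\le R_2(B)+\frac12\log\frac{97}{96}$.*

The proof is in Appendix E. Together with Theorem 2(b), it gives the following.

**Corollary 2.** *In the symmetric three-relay network, suppose $e^{12C_0}\le(2+3P)(2+9P)/4$. Then*

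$$0\le R^*-R_2(6C_0)<0.008\text{ bit}.$$

At the upper end of this range, $R_2=\frac12\log\frac{(1+3P)(2+9P)}{2+3P}$. For every $P$, this is within $0.14$ bit of the full-cooperation rate $\frac12\log(1+9P)$.

### B. Comparison with Earlier Bounds

In [1, Prop. 4], the rate $3C$ requires inputs that are independent given the cloud. For inputs with correlation $\rho$, the other constraints there imply

$$R\le\tfrac B2+\tfrac12\log(1+3(1-\rho)P),\qquad R\le\tfrac12\log(1+3(1+2\rho)P).$$

That scheme therefore saturates no later than $\frac12\log\frac{3s}{1+2e^{-B}}$, which has slope $1/3$ at $B=0$.

If all messages were public, the cloud could have rate $B$ in place of $B/2$. This gives $\frac12\log\frac{3s}{1+2e^{-2B}}$, with slope $2/3$. The converses [1, Thm. 4] and [12, Cor. 9] allow a common auxiliary variable of rate $B$, so they do not exclude this slope.

The table compares these values for $P=1$, in bits.

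| $B=6C_0$ | Common cloud [1], at most | Theorem 2 | Theorem 5 | Public messages |
|---|---|---|---|---|
| 0.5 | 1.157 | 1.219 | 1.226 | 1.292 |
| 1.0 | 1.292 | 1.382 | 1.389 | 1.500 |
| 1.5 | 1.407 | 1.500 | 1.507 | 1.632 |

## V. Conclusions and Discussion

On the Gaussian diamond channel, conferencing raises the saturation rate by at most half of its total capacity, and small links attain this ratio in every topology. With three relays, sending different but correlated descriptions to the two neighbours improves on the common cloud of [1], and it nearly attains the saturation rate in the range of Corollary 2.

We have not determined whether the rotating hub of Theorem 2(b) is exactly optimal for $K\ge3$, or whether the condition $2(1+g)\ge K$ in Theorem 3 is needed. Our results also do not determine the capacity far above the saturation rate.

## Appendix

### A. Multiletter Bounds

In the converses, signals are $n$-vectors. Entropies, informations and expected inner products are divided by $n$. Thus $\|A\|^2=\frac1n\mathbb E|A|^2$ and $\operatorname{mmse}(A|Q)=\|A-\mathbb E[A|Q]\|^2$.

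Put $W=(W_1,\dots,W_K)$, $S=\sum_kX_k$ and $S_L=\sum_{k\in L}X_k$. For a set $F$ of unordered pairs of BSs, $T_F$ denotes all messages exchanged within those pairs. Let $\partial L$ be the set of pairs with exactly one member in $L$, and $E(L)$ the set with at least one. Write $T_k=T_{E(\{k\})}$, and $T$ for the whole transcript. By induction over the schedule, $T_{E(L)}$ and $(X_k)_{k\in L}$ are functions of $(W_L,T_{\partial L})$.

For side information $Q$, define

$$\Gamma(W|Q)=\sum_kH(W_k|Q)-H(W|Q),\qquad\delta_L(Q)=I(W_L;W_{L^c}|T_{\partial L},Q).$$

For reliable codes with rates tending to $R$, Fano's inequality gives

$$I(W;Y)\ge R-o(1),\qquad\Gamma(W)\le C_\Sigma-R+o(1).\tag{2}$$

We use the conditional entropy power inequality (EPI): if $Z'$ is independent white Gaussian noise of variance $N$, then $e^{2h(Y+Z'|Q)}\ge e^{2h(Y|Q)}+2\pi eN$.

**Lemma 1.** *Both $\Gamma(W|T,Q)$ and $\delta_L(Q)$ are at most $\Gamma(W|Q)$. Moreover,*

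$$\sum_kH(T_k|Q)\le B+H(T|Q)+\Gamma(W|Q).\tag{3}$$

*Proof.* The first claim is the usual data processing argument, as in [1, Lemma 2]. For any $\Lambda$,

$$\Gamma(W|Q,\Lambda)=\Gamma(W|Q)+I(W;\Lambda|Q)-\sum_kI(W_k;\Lambda|Q).\tag{4}$$

Hence $\Gamma$ does not increase when $\Lambda$ is generated from $Q$ and a single $W_k$. Apply this to the messages in order. For $\delta_L$, apply it to the two parties $W_L,W_{L^c}$ and the crossing messages, and use $I(W_L;W_{L^c}|Q)\le\Gamma(W|Q)$.

For (3), $T_k$ is determined by $W_k$ and the messages entering BS $k$. Therefore

$$H(T_k|Q)+H(W_k|T_k,Q)\le H(W_k|Q)+\sum_{j\ne k}C_{kj}.$$

Sum over $k$ and use $\sum_kH(W_k|T_k,Q)\ge H(W|Q)-H(T|Q)$. ∎

Let $V_t=tS+Z_t$, where $Z_t$ is a standard Brownian motion independent of $(W,Q)$. We may take $Y=V_1$. The I-MMSE identity [13] states that

$$\frac d{dt}I(W;V_t|Q)=\tfrac12\operatorname{mmse}(S|Q,V_t).$$

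The next lemma is a differential form of the Ozarow-type bounds in [2]–[4].

**Lemma 2.** *Partition the BSs into groups, possibly depending on $Q$. Suppose the input sum $S_i$ of group $i$ is a function of $Q$ and of that group's indices $W_{(i)}$. Put*

$$e(t)=\operatorname{mmse}(S|Q,V_t),\qquad p(t)=\sum_i\operatorname{mmse}(S_i|Q,V_t).$$

*Let $\Gamma_t$ be the total correlation $\Gamma$ of the $W_{(i)}$ given $(Q,V_t)$. Then*

$$2(\Gamma_0-\Gamma_t)\ge\int_0^t\Big(\frac{e^2}p-e\Big)\ge\int_0^t(e-p).$$

*Proof.* Let $z_i=\|\mathbb E[S|W_{(i)},Q,V_t]-\mathbb E[S|Q,V_t]\|^2$. By (4) and I-MMSE, $2(\Gamma_0-\Gamma_t)=\int_0^t(\sum_iz_i-e)$.

The mean conditional covariance of $S_i$ and $S$ given $(Q,V_t)$ is at most $\sqrt{z_i\operatorname{mmse}(S_i|Q,V_t)}$. These covariances sum to $e$. Cauchy–Schwarz gives $\sum_iz_i\ge e^2/p\ge2e-p$. ∎

### B. Auxiliary Lemma

The indices are only nearly independent, and a small information rate does not imply small covariances. We handle this by wringing, an idea due to Dueck and Ahlswede [14]. The version needed here must avoid disclosing the transcripts.

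Call $Q$ *$\zeta$-wrung* if, whenever $k\in L$ and $\partial L\subseteq F\subseteq E(L)$,

$$\big\|\mathbb E[X_k|T_F,W_{L^c},Q]-\mathbb E[X_k|T_F,Q]\big\|^2\le\zeta.\tag{5}$$

Put $\delta(Q)=\sum_L\delta_L(Q)$ and $\Psi(Q)=\sum_{k,F}\operatorname{mmse}(X_k|T_F,Q)$, where the last sum is over all $k$ and all sets $F$.

**Lemma 3.** *If $Q$ is not $\zeta$-wrung, there is a variable $\Lambda$, generated from $(W,Q)$ with fresh randomness, such that*

$$\Psi(Q,\Lambda)\le\Psi(Q)-\zeta,\qquad I(W;\Lambda|Q)\le\delta(Q),$$

$$\delta(Q,\Lambda)\le(1+2^K)\,\delta(Q),\qquad\Gamma(W|T,Q,\Lambda)\le\Gamma(W|T,Q).$$

*Proof.* Take $(k,L,F)$ violating (5). Let $\Lambda$ be a table with one entry for each possible value $\tau$ of $T_F$, drawn independently given $(W,Q)$. The entry at the true value has law $P_{W_{L^c}|X_k,T_F,Q}$. Every other entry has law $P_{W_{L^c}|T_F=\tau,Q}$, chosen arbitrarily if the conditioning event is null.

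Comparing with the product over all $\tau$ of the latter laws gives

$$I(W;\Lambda|Q)\le I(X_k;W_{L^c}|T_F,Q)\le\delta_L(Q).$$

The last step holds because $(X_k,T_F)$ is a function of $(W_L,T_{\partial L})$.

The tuple $(X_k,T_F,Q,\Lambda_{T_F})$ has the same law as $(X_k,T_F,Q,W_{L^c})$. So one term of $\Psi$ falls by more than $\zeta$, and no term rises. By (4), each $\delta_{L'}$ rises by at most $I(W;\Lambda|T_{\partial L'},Q)\le I(W;\Lambda|Q)$. Finally, $\Lambda$ is generated from $(W_k,T,Q)$, so (4) gives the last claim. ∎

### C. Proof of Theorem 1

Let $R=\mathcal C$ and $\gamma=(1+\rho)/(1-\rho)$. Assume $R>B/2+\frac12\log(1+\gamma P_\Sigma)$. We show that $R\le C_\Sigma+\frac12\log(1-\rho^2)$.

Choose a uniformly random set $L$ of BSs, independently of everything else, and put $Q=(L,T_{\partial L})$. Each pair is cut with probability $1/2$, and $S_L-S_{L^c}$ is a sum with independent random signs. Hence, averaging over $L$,

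$$H(T_{\partial L}|L)\le B/2,\qquad\|S_L-S_{L^c}\|^2=\sum_k\|X_k\|^2\le P_\Sigma.\tag{6}$$

Apply Lemma 2 to the groups $L$ and $L^c$. The parallelogram law and (6) give $2p(t)\le e(t)+P_\Sigma$. With Lemma 1, we obtain for every $t$

$$2\Gamma(W)\ge\int_0^t\psi(e),\qquad\psi(u)=\frac{u(u-P_\Sigma)}{u+P_\Sigma}.\tag{7}$$

The function $\psi$ is convex on $[0,\infty)$ and increasing on $[P_\Sigma,\infty)$.

By (2) and (6), $I(W;Y|Q)\ge\frac12\log(1+\gamma P_\Sigma)$ for large $n$. For $0<t\le1$, $V_t/t$ is distributed as $Y$ plus independent noise of variance $1/t-1$. So I-MMSE and the EPI give

$$\int_0^te\ge\log(1+t\gamma P_\Sigma)=\int_0^te_G,\qquad e_G(t)=\frac{\gamma P_\Sigma}{1+t\gamma P_\Sigma}.\tag{8}$$

Let $t_*=(\gamma-1)/(\gamma P_\Sigma)$, so that $e_G(t_*)=P_\Sigma$. The hypothesis on $\rho$ says that $t_*\le1$.

On $[0,t_*]$, the weight $\psi'(e_G)$ is positive and decreasing. Integration by parts and (8) give $\int_0^{t_*}\psi'(e_G)(e-e_G)\ge0$. Using convexity and $e_G'=-e_G^2$,

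$$2\Gamma(W)\ge\int_0^{t_*}\psi(e_G)=\int_{P_\Sigma}^{\gamma P_\Sigma}\frac{\psi(u)}{u^2}\,du=\log\frac{(\gamma+1)^2}{4\gamma}=-\log(1-\rho^2).$$

Now apply (2). ∎

### D. Coding Scheme

We use the following result [4, Thms. 1 and 3]. Suppose $m$ relays each have fronthaul $B/m$ and transmit over a symmetric Gaussian MAC. For equicorrelated Gaussian inputs $U=(U_1,\dots,U_m)$, every rate below $\min\{B-\Gamma(U),\,I(U;Y)\}$ is achievable, by a code whose transmitted tuples are jointly typical. For $m=1$ this is point-to-point coding.

*Codebooks.* Give the $U_i$ variance $a$ and correlation $\rho$, as in (1). Their sum $\bar U$ has variance $mag$, and

$$\Gamma(U)=-\tfrac12\log\big((1-\rho)^{m-1}g\big).$$

Each BS also has an independent Gaussian codebook for a private message.

*Central processor.* The CP splits its message into a cooperative part and $K$ private parts. It sends the cooperative part to the hub, and each private part to its BS. The total fronthaul thus equals the total rate.

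*Base stations.* The hub encodes the cooperative part with the above code and sends each helper its codeword index. Helper $i$ transmits $U_i$. The hub knows all $m$ codewords and transmits $\bar U/g$, whose power is $ma/g$ by typicality.

This layer uses total power $ma(1+g)/g=sm\rho/g$. Every BS superimposes its private codeword using its remaining power. The private signals and the noise then have total variance

$$v=s-sm\rho/g=s(1-\rho)/g.$$

*User.* The cooperative layer arrives as $(1+1/g)\bar U$, with variance $x=sm\rho(1+g)/g$. Note that $v+x=s(1+m\rho)$. Averaged over the private codebooks, the rest of $Y$ is white Gaussian noise of variance $v$. By (1),

$$I(U;Y)=\tfrac12\log\frac{(1+m\rho)g}{1-\rho}=B-\Gamma(U).$$

The user decodes this layer and subtracts it. It then decodes the private parts at sum rate $\frac12\log v$. The total is $\frac12\log(v+x)=R_m(B)$. An arbitrarily small backoff in rates and powers proves (a).

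For (b), let each BS be the hub for a fraction $1/K$ of the block, with the hub holding all the private power. The condition on $\rho$ is exactly $v\ge1$. On average, each BS uses power $P$ and fronthaul $R_{K-1}(B)/K$, and each link carries $B/(K(K-1))=C_0$. Smaller values of $C$ are handled by idling. ∎

### E. Proof of Theorems 3 and 5

Suppose $R=\mathcal C=C_\Sigma>R_{\rm ind}$, and put $y=e^{2R}$. Then $s<y\le1+KP_\Sigma<Ks$. By (2), $\Gamma(W)\to0$.

Fix $\zeta>0$. Starting from trivial side information, apply Lemma 3 until $Q$ is $\zeta$-wrung. Since $\Psi$ is bounded, the number of steps is bounded independently of $n$. Hence $I(W;Q)\to0$, and $\Gamma(W|Q)\to0$ by (4). We let $n\to\infty$ and then $\zeta\to0$, along subsequences on which the bounded quantities below converge, and we omit vanishing terms.

*An entropy inequality.* Let $V=Y+Z'$, with independent white Gaussian noise $Z'$ of variance $N$. We claim that

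$$B\ge H(T|Q)+\sum_{k\in\mathcal I}I(T_k;V|Q)-w\,I(T;V|Q),\tag{9}$$

where $(\mathcal I,w)=(\{2,\dots,K\},1)$ for Theorem 3, and $(\mathcal I,w)=(\{1,2,3\},2)$ for Theorem 5.

In both cases,

$$B\ge\sum_{k\in\mathcal I}H(T_k|Q)-(w-1)H(T|Q).$$

For the star this is the link constraint, and for three BSs it is (3). Each message belongs to exactly $w$ of the $T_k$ with $k\in\mathcal I$. Shearer's inequality therefore gives $\sum_{\mathcal I}H(T_k|V,Q)\ge wH(T|V,Q)$, and (9) follows. Put $m=|\mathcal I|$.

*Second moments.* Define

$$f_k=\mathbb E[X_k|T_k,Q],\quad f=\sum_kf_k,\quad x=\|f\|^2,\quad c=\sum_k\|f_k\|^2,\quad v=1+\sum_k\|X_k-f_k\|^2 .$$

The power constraints give $v+c\le s$.

Apply (5) with $L=\{k\}$. In the limit, $X_k-f_k$ is orthogonal to every bounded-norm function of $(T_k,(W_j)_{j\ne k},Q)$. These functions include every $f_j$, and every $X_j$ with $j\ne k$. Thus, for any constant $G$,

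$$\|Y\|^2=v+x,\qquad\|Y-f\|^2=v,\qquad\|V-Gf_k\|^2=v+N+\|f-Gf_k\|^2 .$$

By (2), $h(Y|Q)\ge\frac12\log(2\pi ey)$, so $x\ge y-v$. Define $\hat v$ by $h(Y|T,Q)=\frac12\log(2\pi e\hat v)$. Then $1\le\hat v\le v$.

We have $\sum_{k=1}^K\|f-Gf_k\|^2=(K-2G)x+G^2c$. If $2G\ge K$, it follows that

$$\frac1m\sum_{k\in\mathcal I}\|V-Gf_k\|^2\le\ell(v):=v+N+\frac{(K-2G)(y-v)+G^2(s-v)}m .$$

For both parameter choices below, $\ell$ is decreasing, so $0<\ell(v)\le\ell(\hat v)$.

In (9), use $H(T|Q)\ge I(T;Y|Q)$. Bound $h(V|Q)$ and $h(V|T,Q)$ from below by the EPI; their coefficients are $m-w\ge0$ and $w$. Bound each $h(V|T_k,Q)$ from above by the maximum entropy inequality, and use concavity of the logarithm. This gives

$$e^{2B}\ge y\,(y+N)^{m-w}\Big(\frac{\varphi(\hat v)}{\ell(\hat v)}\Big)^m,\qquad\varphi(u)=\Big(\frac{(u+N)^w}u\Big)^{1/m}.\tag{10}$$

The inequality is homogeneous in the variances. We divide them all by $s$, and so take $s=1$ from here on.

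*Proof of Theorem 3.* Suppose $R>R_m(B)$. Then $y=1+mr$ with $\rho<r<1$. Choose

$$G=2+(m-1)r,\qquad N=1-r,\qquad u_*=\frac{1-r}{G-1}.$$

The hypothesis gives $2G\ge K$. Substitution shows that

$$y+N=\varphi(u_*)^m=G,\qquad\ell(u_*)=(1-r)G,\qquad\ell'=-\frac{(G-1)^2}m,\qquad\frac{\varphi'(u_*)}{\varphi(u_*)}=\frac{\ell'}{\ell(u_*)}.$$

So $\ell$ is tangent at $u_*$ to a positive multiple of $\varphi$. Here $\varphi(u)=(1+N/u)^{1/m}$ is convex. Hence $\varphi(\hat v)/\ell(\hat v)\ge\varphi(u_*)/\ell(u_*)$, and (10) gives

$$e^{2B}\ge\frac{1+mr}{(1-r)^m}.$$

This contradicts $r>\rho$. ∎

*Proof of Theorem 5.* For $r\in[0,1]$, put $A=1+r+r^2$ and $\lambda=(2+r)/(2A)$. The expression $\lambda(1+2r+3r^2)$ equals $1$ at $r=0$ and $3$ at $r=1$, so it equals $y$ for some $r\in(0,1)$. Choose

$$G=2+r,\qquad u_*=\lambda(1-r),\qquad N=(1+2r)u_*.$$

Substitution shows that

$$y+N=\lambda(1+r)(2+r),\qquad u_*+N=2\lambda(1-r^2),\qquad\ell(u_*)=\lambda(1-r^2)(2+r),$$

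$$\ell'=-\frac{r(2+r)}3,\qquad\frac{\varphi'(u_*)}{\varphi(u_*)}=\frac{\ell'}{\ell(u_*)}=-\frac r{3\lambda(1-r^2)}.$$

With $\theta=u/(u+N)$, we have $u^2\varphi''/\varphi=(2\theta-1)^2/9+(1-2\theta^2)/3$. So $\varphi$ is convex on $(0,N]$. It is also increasing on $[N,\infty)$. Its decreasing tangent at $u_*<N$ therefore lies below it everywhere. As before, we may replace $\hat v$ by $u_*$ in (10), which gives

$$e^{2B}\ge\frac{4(1+2r+3r^2)}{(1-r)^2(2+r)^2}.\tag{11}$$

Let $z=e^{2(R_2(B)-R_{\rm ind})}$. By (1) and the AM–GM inequality,

$$\frac3z=1+\frac{2e^{-B}}{\sqrt z}\le1+\frac{e^{-2B}}{1-r}+\frac{1-r}z .$$

Using (11), and then $A\ge3r$,

$$\frac yz\le\frac y{2+r}\Big(1+\frac{e^{-2B}}{1-r}\Big)\le1+\frac{r^2(1-r)}{8A}\le1+\frac{r(1-r)}{24}\le\frac{97}{96}.\qquad∎$$

### F. Proof of Theorem 4

Put $\alpha=K(K-1)P^2$. Constants in $O(\cdot)$ depend only on $K$ and $P$.

*Achievability.* The Gaussian Marton code of [4] with correlation $\rho$ achieves the rate $\frac12\log(s+K(K-1)P\rho)$. Its total fronthaul exceeds this rate by $\Gamma=K(K-1)\rho^2/4+O(\rho^3)$. So an excess $\sigma$ buys the rate $R_{\rm ind}+\sqrt{\alpha\sigma}/s-O(\sigma)$.

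Fix $\eta\in(0,1)$ and set $\sigma=s^2(\max\{D,0\}+\eta\varepsilon)^2/\alpha$. Spend all the conferencing on a fraction $\sqrt\varepsilon$ of the block, using the scheme of Corollary 1. Spend the excess $\sigma$ on the rest. For small $\varepsilon$, the resulting rate is

$$R'\ge R_{\rm ind}+B/2+\sqrt{\alpha\sigma}/s-O(\varepsilon^{3/2})\ge KC.$$

The total fronthaul is $R'+\sigma$, split equally. Running this scheme on a fraction $KC/(R'+\sigma)$ of the block gives $\mathcal C\ge KC-\sigma$. Since $\eta$ is arbitrary, the lower bound follows.

*Converse.* For $D\le0$, the bound $\mathcal C\le KC$ suffices. Let $D>0$, $R=\mathcal C$ and $\sigma=KC-R$. By achievability, $\sigma=O(\varepsilon^2)$. Take a code for which the $o(1)$ terms in (2) are at most $\varepsilon^3$.

Fix positive integers $J$ and $M$, and set

$$\bar t=2sD/\alpha,\qquad t_j=j\bar t/J,\qquad\zeta=\varepsilon/J^2 .$$

Constants in $O'(\cdot)$ may also depend on $J$ and $M$, and $\varepsilon$ is taken small in terms of both.

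We grow side information $Q$ as follows. For $j=0,\dots,J-1$, add tables from Lemma 3 until $Q$ is $\zeta$-wrung, and call the result $Q_j$. Then add the path of $V$ on $[t_j,t_{j+1}]$. Halt if $M$ tables have been used. At every stage, the future noise increments are independent of $(W,Q)$, so Lemma 2 applies to each stretch of observation.

At any stage, write

$$\mu_k=\mathbb E[X_k|T,Q],\qquad e=\operatorname{mmse}(S|T,Q),\qquad p=\sum_k\operatorname{mmse}(X_k|T,Q).$$

Both $e$ and $p$ are nonincreasing, and $p\le KP-\sum_k\|\mu_k\|^2$. At time $t$, the output $Y=V_1$ is determined by $Q$ and $V_1-V_t$. Hence, for every $F$,

$$R-\varepsilon^3\le I(W;Q)+H(T_F)+\tfrac12\log\big(1+(1-t)\operatorname{mmse}(S|T_F,Q)\big).\tag{12}$$

*Step 1: the dependence stays small.* Suppose the tables used so far have added at most $\varepsilon$ to $I(W;Q)$. The observation adds at most $tK^2P/2$, so $I(W;Q)=O(\varepsilon)$. Then (12), with the whole transcript, gives

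$$e\ge KP-O(\varepsilon).\tag{13}$$

By Lemma 2, observation raises $\Gamma(W|T,Q)$ at speed at most $(p-e)/2\le O(\varepsilon)$. By Lemma 2, the parallelogram law and (6), it raises $2^{-K}\delta(Q)$ at speed at most $(KP-e)/4\le O(\varepsilon)$. Both quantities start at $O(\varepsilon^2)$, by Lemma 1.

Lemma 3 now gives $\Gamma(W|T,Q)=O(\varepsilon^2)$ and $\delta(Q)=O'(\varepsilon^2)$. So the tables, including the next one, add only $O'(\varepsilon^2)\le\varepsilon$. By induction, these bounds hold at every stage.

*Step 2: the procedure does not halt early.* From any stage, imagine observing $V$ for a further time $\varepsilon$. Inequality (13) remains valid, so Lemma 2 gives

$$\varepsilon\,(KP-O(\varepsilon)-p)\le2\Gamma(W|T,Q)=O(\varepsilon^2).$$

Therefore

$$\sum_k\|\mu_k\|^2\le KP-p=O(\varepsilon).\tag{14}$$

Each term of $\Psi$ lies between $\|X_k\|^2-\|\mu_k\|^2$ and $\|X_k\|^2$. So $\Psi$ has fallen by $O(\varepsilon)$, and only $O(J^2)$ tables have been used. This constant does not depend on $M$, and we choose $M$ larger than this bound.

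Tables do not raise $\Gamma(W|T,Q)$. Thus, for all $t\le\bar t$,

$$\int_0^t(e-p)\le2(\sigma+\varepsilon^3).\tag{15}$$

By (14), $\operatorname{mmse}(S|Q)\le e+O(\varepsilon)$. I-MMSE and (15) then give

$$I(W;Q_j)\le t_jKP/2+O'(\varepsilon^2).\tag{16}$$

*Step 3: a random cut.* Work at $Q=Q_j$, and put $b_j=e-p$. Fix $L$, let $\mu_L=\sum_{k\in L}\mu_k$, and define $f=\mathbb E[S_{L^c}|T_{E(L^c)},Q]$. Let $\langle\cdot,\cdot\rangle$ denote mean conditional covariance given $(T_{\partial L},Q)$. Since $f$ is a function of $(T,Q)$,

$$\langle\mu_L,\mu_{L^c}\rangle=\langle S_L,f\rangle+\langle\mu_L,\mu_{L^c}-f\rangle .$$

The vector $f$ is also a function of $(T_{\partial L},W_{L^c},Q)$. So (5) with $F=\partial L$ bounds the first term by $K\sqrt\zeta\,\|f\|$.

The transcript $T$ is a function of $(T_{E(L^c)},W_L)$. So (5), applied to $L^c$ with $F=E(L^c)$, gives $\|\mu_{L^c}-f\|\le K\sqrt\zeta$.

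By (14), $\|f\|$ and $\|\mu_L\|$ are $O(\sqrt\varepsilon)$. Hence $\langle\mu_L,\mu_{L^c}\rangle=O(\varepsilon/J)$, and

$$\operatorname{mmse}(S|T_{\partial L},Q)=e+\operatorname{mmse}(\mu_L+\mu_{L^c}|T_{\partial L},Q)\le e+\operatorname{mmse}(\mu_L-\mu_{L^c}|Q)+O(\varepsilon/J).$$

Averaged over a uniform $L$, the right side equals $b_j+\sum_k\operatorname{mmse}(X_k|Q)+O(\varepsilon/J)$.

Estimate each $X_k$ linearly from $V_{t_j}$. The inner products of the $X_k$ with $S$ sum to $\|S\|^2$, which is at least $KP-O(\varepsilon)$ by (13). Cauchy–Schwarz gives

$$\sum_k\operatorname{mmse}(X_k|Q)\le KP-\frac{t_j\|S\|^4}{K(1+t_j\|S\|^2)}\le KP-t_jKP^2+O(\varepsilon^2).$$

Now average (12) over $F=\partial L$. Use (6), (16), the inequality $\log(s+u)\le\log s+u/s$, and $b_j\ge-O(\varepsilon)$. Since $sKP-KP-KP^2=\alpha$ and $R-R_{\rm ind}-B/2=D-\sigma$, we obtain

$$b_j\ge\alpha(\bar t-t_j)-O(\varepsilon/J)-O'(\varepsilon^2).\tag{17}$$

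*Step 4: summation.* On $[t_j,t_{j+1}]$, the difference $e-p$ is at least $b_j$ minus the decrease of $e$ on that interval. By (14), the total decrease of $e$ is $O(\varepsilon)$. So (15) and (17) give

$$2(\sigma+\varepsilon^3)\ge\frac{\bar t}J\Big(\sum_{j<J}b_j-O(\varepsilon)\Big)\ge\frac{\alpha\bar t^{\,2}}2-O(\varepsilon^2/J)-O'(\varepsilon^3).$$

Thus $\sigma\ge s^2D^2/\alpha-O(\varepsilon^2/J)-O'(\varepsilon^3)$. Letting $\varepsilon\to0$ and then $J\to\infty$ gives $\sigma\ge s^2D^2/\alpha-o(\varepsilon^2)$. ∎
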